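# Two Steps per Bit: The Price of Reusing Batches on the Squared Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far batch reuse can replace a transformation of the labels. Dandi et al. (2024) showed that two gradient steps on one batch give a positive overlap with every direction revealed by a polynomial of the label. We consider linear regression with its output quantized to $M$ levels and the levels permuted. A label transformation undoes the permutation, so each such target is learned in one step from $O(d)$ samples. For most permutations, we show that the best squared overlap reachable on the squared loss with $p$ neurons, $T$ steps and $\alpha d$ samples is essentially
$$\min\Big\{1,\ \alpha,\ \frac{p}{M^{2/(T-1)}-1}\Big\}.$$
Thus two steps need of order $M^2$ neurons, and one neuron needs two steps per bit of the label for full recovery. The lower bound holds in exact arithmetic, for polynomially many steps, and for hyperparameters tuned with knowledge of the target. The proof identifies batch reuse with a Gaussian channel with feedback.

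## 1 Introduction

The gradient of the squared loss is an affine function of the label. With fresh samples, this ties learning to the information exponent of the target (Ben Arous et al., 2021). Dandi et al. (2024) found that a second step on the same batch escapes the restriction. The first step writes each label into the pre-activations of its own sample, and the second applies a nonlinearity to them. They call this *hidden progress*, and they compare it to the label transformations available to statistical query (SQ) algorithms.

Later work has strengthened the analogy. With repeated samples, suitable versions of SGD are governed by the generative exponent, which is defined by optimizing over all label transformations (Lee et al., 2024; Arnaboldi et al., 2024). These guarantees contain constants that depend on the target. One may hope that, with a good activation and good step sizes, a bounded number of steps always gives a fixed fraction of the overlap that an explicit transformation gives.

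We show that this is false, and we find the exact cost. Hidden progress passes through a noisy channel whose power does not depend on the step size or the activation. The label can therefore be read only at a bounded rate, from its leading digits down. If the useful information lies in the last digits, the network has to wait.

## 2 Setting and main contributions

The inputs $z_1,\dots,z_n\sim\mathcal N(0,I_d)$ are independent and form the rows of $Z$. For a unit vector $w^\star$ and a link $g$, the labels are
$$y_\nu=g(s_\nu),\qquad s_\nu=\langle w^\star,z_\nu\rangle .$$
The number $\Lambda=\exp(d^{1/20})$ serves as a generous bound on all magnitudes. The *overlap* of $w$ is the squared cosine $\mathrm{ov}(w)=\langle w,w^\star\rangle^2/|w|^2$, set to $0$ if $|w|<1/\Lambda$.

**Definition 2.1.** A *squared-loss method* of width $p$ with $T$ steps starts from a matrix $G^{(0)}\in\mathbb R^{p\times d}$ of independent $\mathcal N(0,1/d)$ entries, independent of $Z$. It computes
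$$W^{(t)}=\sum_{k=0}^tA_{tk}G^{(k)},\qquad h_\nu^{(t)}=W^{(t)}z_\nu,\qquad G^{(t)}=\sum_{\nu=1}^n\big(y_\nu\phi_{t\nu}+\psi_{t\nu}\big)z_\nu^\top\quad(t\ge1),\tag{1}$$
and outputs a row of $W^{(T)}$.

The entries of the $p\times p$ matrices $A_{tk}$ belong to a vector $\vartheta$ of at most $d^{1/5}$ hyperparameters in $[-\Lambda,\Lambda]$. The vectors $\phi_{t\nu},\psi_{t\nu}\in\mathbb R^p$ are functions of $(h_\nu^{(0)},\dots,h_\nu^{(t-1)},\vartheta)$ that are $\Lambda$-Lipschitz and bounded by $\Lambda$. These functions may be random, independently of $(Z,G^{(0)})$.

Gradient descent on a two-layer network corresponds to $\phi=\mathbf a\odot\sigma'(h)$ and $\psi=-\langle\mathbf a,\sigma(h)\rangle\phi$. Step sizes, weight decay and symmetric initialization are encoded in the $A_{tk}$. In the setting of Dandi et al., all quantities are polynomial in $d$ with high probability, so clipping them to meet the definition changes nothing.

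Our lower bounds hold for all $\vartheta$ simultaneously, so $\vartheta$ may depend on the data and on $w^\star$. This covers momentum, line search, normalization, and training of the biases and second layer. Mini-batches are allowed, with each update counted as a step. Coordinate-wise preconditioners such as Adam are not covered, and ReLU is covered only after smoothing its kink at an exponentially small scale.

Our **main contributions** are the following.

- We find the optimal trade-off between overlap, width, steps and samples for most relabelings of a quantized linear target (Theorem 3.2).
- We give a general lower bound for targets whose label looks independent of the input at coarse resolution (Theorem 3.4).
- We give an explicit target that one transformed step learns from $O(d)$ samples, but on which squared-loss methods fail with $d^{c}$ neurons, $d^{c}$ steps and $\exp(d^{c})$ samples, for some $c>0$ (Section 3.3).

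**Other related works –** The generative exponent is due to Damian et al. (2024), and Joshi et al. (2024) study how the loss determines the available queries. Tsiolis et al. (2025) show that a particular two-step scheme loses its advantage at small learning rates. Kovačević et al. (2026) prove a different benefit of many passes, for quadratic links.

The known lower bounds for general first-order methods with reused data allow arbitrary functions of the label (Celentano et al., 2020; Montanari and Wu, 2022; Troiani et al., 2024). Like SQ bounds, they cannot distinguish our targets from quantized linear regression. The bounds of Ben Arous et al. (2021) and Barzilai and Shamir (2026) concern online SGD. Abbe et al. (2021) limit full-batch descent when gradients are imprecise, and show that with precise gradients a large, specially built network simulates any learner. Our gradients are exact and our samples are reused freely.

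The proof uses Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011) in an orthogonalized form, as in Montanari and Wu (2022). Completing the innovations to independent Gaussian vectors and then using a covering argument follows Li and Wei (2022). The matching algorithm adapts the feedback scheme of Elias (1956) and Schalkwijk and Kailath (1966).

## 3 Statement of the results

### 3.1 The optimal overlap for relabeled targets

**Definition 3.1.** Let $M=2^L$ and let $\Phi$ be the standard normal distribution function. For $0\le i<M$, put $c_i=\Phi^{-1}\big((i+\tfrac12)/M\big)$. For a permutation $\pi$ of $\{0,\dots,M-1\}$, define
$$g_\pi(s)=c_{\pi(i(s))},\qquad i(s)=\lfloor M\Phi(s)\rfloor .$$
The *bit reversal* is the permutation that reverses the $L$ binary digits of $i$.

All these targets have the same label distribution, and each is a polynomial function of any other. They have generative exponent one, and their hard subspace $P^\star$ in the sense of Dandi et al. is $\{0\}$. If $F(c_{\pi(i)})=c_i$, then the single step $\sum_\nu F(y_\nu)z_\nu$ has overlap tending to $\alpha/(1+\alpha)$ as $d,M\to\infty$ with $n/d\to\alpha$.

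**Theorem 3.2.** *For all $\alpha>0$ and $\gamma\in(0,1)$ there is a constant $K$ such that the following holds. Let $d\ge K$, $n=\lceil\alpha d\rceil$, $K<M\le\sqrt\Lambda$, $T\ge2$ and $p(T+1)\le d^{1/20}$.*

*(a) For the bit reversal, and for all but a fraction $\gamma$ of the permutations, every squared-loss method run on $g_\pi$ satisfies, with probability at least $1-\gamma$,*
$$\sup_\vartheta\ \mathrm{ov}(w)\le\min\Big\{1,\ \alpha,\ \frac p{(M/K)^{2/(T-1)}-1}\Big\}+\gamma .$$

*(b) If $T>K$, then for every $\pi$ some squared-loss method with deterministic $\vartheta$ satisfies, with probability at least $1-\gamma$,*
$$\mathrm{ov}(w)\ge\min\Big\{1,\ \alpha,\ \frac p{(KM)^{2/(T-K)}-1}\Big\}-\gamma .$$

*(c) For every $T\ge2$, statement (b) holds with right-hand side $\frac a{1+a}-\gamma$, where $a=\min\big\{\alpha,\ p/((KM)^{2/(T-1)}-1)\big\}$.*

In all three parts the method may depend on $\pi$.

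### 3.2 Characterization of slow targets through resolution

Part (a) uses only the following property of the target.

**Definition 3.3.** A link $g$ is *$(\varepsilon,\delta)$-scrambled* if $s\sim\mathcal N(0,1)$ can be coupled with a pair $(s',y')\sim\mathcal N(0,I_2)$ so that, with probability at least $1-\varepsilon$, both $|s-s'|\le\varepsilon$ and $|g(s)-y'|\le\delta$.

**Theorem 3.4.** *There are absolute constants $C,d_0$ such that the following holds for $d\ge d_0$. Let $g$ be $(\varepsilon,\delta)$-scrambled, with $|g|\le\Lambda$ and $0<\delta<\varepsilon\le\frac14$, and put $J=(\varepsilon/\delta)^2$. Let $n\le\Lambda$, $T\ge2$, $p(T+1)\le d^{1/20}$ and $0<\beta\le\frac1{16}$. Then every squared-loss method satisfies, with probability at least $1-e^{-d^{2/5}}$,*
$$\sup_\vartheta\ \mathrm{ov}(w)\le\frac{(1+5\beta)\,p}{J^{1/(T-1)}-1}+\frac C\beta\Big[\Big(1+\frac nd\Big)\varepsilon^{1/4}+d^{-1/6}\Big].\tag{2}$$

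**Proposition 3.5.** *Let $k$ be an integer with $12\le k<L/4$. For the bit reversal, and for all but a fraction $2^{-k/2}$ of the permutations, $g_\pi$ is $(\varepsilon,\delta)$-scrambled with $\varepsilon=9\cdot2^{-k/2}$ and $\varepsilon/\delta=M/16^k$.*

### 3.3 Comparison between batch reuse and label transformations

Let $\pi$ be the bit reversal or a uniformly random permutation.

- **Few neurons.** Fix $p$ and $\alpha$. Let $d,L\to\infty$ with $L=o(d^{1/20})$ and $T/L\to R>0$. By parts (a) and (b), the optimal overlap converges to
$$\min\Big\{1,\ \alpha,\ \frac p{4^{1/R}-1}\Big\}.$$
For $p=1$ and $\alpha\ge1$, full recovery is possible exactly when $R\ge2$.

- **Few steps.** Fix $T$ and $\alpha$. By parts (a) and (c), the width needed for a small constant overlap is of order $M^{2/(T-1)}$, as long as this is $o(d^{1/20})$. Two steps need of order $M^2$ neurons, and three need of order $M$.

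- **Many samples.** Let $L=\lfloor d^{1/50}\rfloor$ and $k=\lfloor L/8\rfloor$, so that $J\ge M$ and $\varepsilon^{1/4}=O(M^{-1/64})$. By (2), the overlap tends to zero whenever $p\le d^{1/50}$, $T\le L/\log_2d$ and $n\le\exp(d^{1/51})$.

- **Polynomial targets.** Fix $p,T,\alpha,\gamma$ and take $M$ large. Polynomials are dense in Gaussian $L^2$, and a link within $L^2$ distance $\delta\sqrt\varepsilon$ of $g_\pi$ is $(2\varepsilon,2\delta)$-scrambled. Clipping a fixed polynomial at $\pm\Lambda$ only brings it closer to $g_\pi$, and changes no label with high probability. Hence there is a fixed polynomial link on which, as $d\to\infty$, every squared-loss method has overlap at most $\gamma$. One step with the decoder of Appendix A.6 reaches $\alpha/(1+\alpha)-\gamma$ on the same link.

These statements are consistent with the positive overlap found by Dandi et al. They show that no choice of activation or step size makes its constant comparable to that of a label transformation.

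## 4 Main proof ideas

### 4.1 Hidden progress as a feedback channel: heuristic argument

Consider a gradient $Z^\top r$ with little overlap, normalized to unit length. Its inner product with $z_\nu$ is approximately
$$q_\nu+\xi_\nu,\qquad q=\sqrt d\,\frac r{|r|},\qquad \xi_\nu\sim\mathcal N(0,1).$$
The first term is the hidden progress, and the second is interference from the other samples. The step size multiplies both. Since $\sum_\nu q_\nu^2=d$, each step has a total power $pd$ to divide among the samples.

Suppose $N$ samples share this power. The signal is affine in $y_\nu$, so the best use of it is to send the error in the current estimate of $y_\nu$. This divides the variance of the error by $1+pd/N$.

A label is useless until that variance is about $M^{-2}$, and the last step is needed to use what has been read. So $N/d\approx p/(M^{2/(T-1)}-1)$. Finally, $N$ linear measurements of $w^\star$ give overlap $N/d$.

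### 4.2 Characterization of the dynamics

The proof must also handle methods that allocate power adaptively or exploit the overlap they have already gained. Lemma A.2 shows that, in a suitable basis of the span of the gradients, the pre-activations of each sample are exactly
$$o_t=\mu_ts+q_t+\xi_t .$$
The $\xi_t$ are independent standard Gaussians, and $q_t$ is affine in the label. The best overlap in the span is $|\mu|^2/(1+|\mu|^2)$.

The samples interact only through $O(p^2T^2)$ scalars. We do not track their evolution. Instead, Lemma A.1 gives one inequality for a single sample, valid whatever their values: its contribution to the overlap is paid for by the power it consumes. A union bound over the scalars then finishes the proof. This is why polynomially many steps and arbitrary tuning cause no difficulty.

## 5 Conclusions

On the squared loss, the cost of a label transformation depends on the resolution at which it reads the label. The generative exponent and the hard subspace do not record this resolution, and targets that agree in both can need very different numbers of steps.

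The method that attains the sharp constant keeps its past pre-activations. Remark A.3 shows that ordinary gradient descent on one neuron, with a tailored activation, attains the order $\log M$. We have not optimized the exponent $1/20$, and our bounds say nothing about wider networks or longer runs.

## References

- Abbe, Kamath, Malach, Sandon, Srebro (2021). On the power of differentiable learning versus PAC and SQ learning. arXiv:2108.04190.
- Arnaboldi, Dandi, Krzakala, Pesce, Stephan (2024). Repetita iuvant. arXiv:2405.15459.
- Barzilai, Shamir (2026). Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704.
- Bayati, Montanari (2011). The dynamics of message passing on dense graphs. *IEEE Trans. Inf. Theory*.
- Ben Arous, Gheissari, Jagannath (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*.
- Bolthausen (2014). An iterative construction of solutions of the TAP equations. *Comm. Math. Phys.*
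- Celentano, Montanari, Wu (2020). The estimation error of general first order methods. *COLT*.
- Damian, Pillaud-Vivien, Lee, Bruna (2024). Computational-statistical gaps in Gaussian single-index models. *COLT*.
- Dandi, Troiani, Arnaboldi, Pesce, Zdeborová, Krzakala (2024). The benefits of reusing batches for gradient descent in two-layer networks. arXiv:2402.03220.
- Elias (1956). Channel capacity without coding. MIT RLE Quarterly Progress Report.
- Joshi, Misiakiewicz, Srebro (2024). On the complexity of learning sparse functions with statistical and gradient queries. *NeurIPS*.
- Kovačević, Ji, Wu, Soltanolkotabi, Mondelli (2026). Full-batch gradient descent outperforms one-pass SGD. arXiv:2602.02431.
- Lee, Oko, Suzuki, Wu (2024). Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. arXiv:2406.01581.
- Li, Wei (2022). A non-asymptotic framework for approximate message passing in spiked models. arXiv:2208.03313.
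- Montanari, Wu (2022). Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101.
- Schalkwijk, Kailath (1966). A coding scheme for additive noise channels with feedback, I. *IEEE Trans. Inf. Theory*.
- Troiani, Dandi, Defilippis, Zdeborová, Loureiro, Krzakala (2024). Fundamental computational limits of weak learnability in high-dimensional multi-index models. arXiv:2405.15480.
- Tsiolis, Mousavi-Hosseini, Erdogdu (2025). From information to generative exponent. arXiv:2510.21020.

## A Mathematical proofs

### A.1 Notations

The letters $C,c$ denote positive absolute constants, and $P_V$ is the orthogonal projection onto $V$. We use standard concentration bounds for chi-square variables and for the extreme singular values of Gaussian matrices. In A.2–A.4 we work under the assumptions of Theorem 3.4 and write
$$Q=p(T+1),\qquad \mathcal E_0=(T-1)\big(J^{1/(T-1)}-1\big).$$

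### A.2 An inequality for one sample

A *channel* of length $m\in\{1,\dots,T\}$ is a recursion
$$q_t=\kappa_ty+\lambda_t,\qquad o_t=\mu_ts+q_t+\xi_t,\qquad 0\le t\le m.\tag{3}$$
The vectors $\mu_t\in\mathbb R^p$ are deterministic. The vectors $\kappa_t,\lambda_t\in\mathbb R^p$ are measurable functions of $o_{<t}$, with $\kappa_0=\lambda_0=0$. The noises $\xi_t\sim\mathcal N(0,I_p)$ are independent of each other and of $(s,y)$, and $s\sim\mathcal N(0,1)$.

Write $\mu,q,\xi$ for the concatenations over $t$, and set
$$\zeta=\frac{s-\langle\mu,\xi\rangle}{\sqrt{1+|\mu|^2}},\qquad\hat\zeta=\frac{\langle\mu,q\rangle}{\sqrt{1+|\mu|^2}},\qquad X=\zeta^2-(\zeta-\hat\zeta)^2-\frac{1+5\beta}{\mathcal E_0}\sum_{t<m}|q_t|^2 .$$
Note that $\zeta\sim\mathcal N(0,1)$.

**Lemma A.1.** *If $y=g(s)$ and $\sum_{t<m}|\mu_t|^2\le1/\varepsilon$, then $\mathbb Ee^{\beta X}\le1+C\varepsilon^{1/4}$.*

*Proof.* Put $J_t=1+\sum_{k\le t}|\kappa_k|^2$. Let $\ell$ be the first $t<m$ with $J_t>J$, and let $\ell=m$ if there is none. The event $\{\ell=t\}$ is determined by $o_{<t}$, and $J_{\ell-1}\le J$. Define
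$$S=\{\ell<m\},\qquad\mathcal E=\sum_{t\le\min(\ell,m-1)}|q_t|^2,\qquad Y=\zeta^2-\mathbf 1_{S^c}(\zeta-\hat\zeta)^2-(1+5\beta)\frac{\mathcal E}{\mathcal E_0}.$$
Then $X\le Y\le\zeta^2$.

*Step 1: if instead $y\sim\mathcal N(0,1)$ is independent of $s$, then $\mathbb Ee^{\beta Y}\le1$.*

The Gaussian variable $\zeta$ is uncorrelated with $(\mu s+\xi,y)$, hence independent of it. The quantities $S,\hat\zeta,\mathcal E$ are functions of that pair. For every $u\in\mathbb R$,
$$\mathbb Ee^{\beta(2\zeta u-u^2)}=e^{(2\beta^2-\beta)u^2}\le1,\qquad\mathbb Ee^{\beta\zeta^2}=(1-2\beta)^{-1/2}\le1+\beta+2\beta^2 .$$
With $x=\beta(1+5\beta)$, integrating over $\zeta$ gives
$$\mathbb Ee^{\beta Y}\le\mathbb Ee^{-x\mathcal E/\mathcal E_0}+(\beta+2\beta^2)\,\mathbb P(S).\tag{4}$$

By Bayes' rule, the law of $y$ given $(s,o_{<t})$ is Gaussian with variance $1/J_{t-1}$. Put $P_t=|\kappa_t|^2/J_{t-1}$. Projecting $q_t$ onto $\kappa_t$ shows that $|q_t|^2\ge P_tN_t^2$, where $N_t$ is conditionally Gaussian with variance $1$ and some mean. In particular,
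$$\mathbb E\big[e^{-xN_t^2}\mid s,o_{<t}\big]\le(1+2x)^{-1/2}.$$

On $S$ we have $\prod_{t=1}^\ell(1+P_t)=J_\ell>J$, with at most $T-1$ factors. The AM–GM inequality gives $\sum_{t=1}^\ell P_t\ge\mathcal E_0$ there.

For $1\le t\le\min(\ell,m-1)$, define $\omega_t=\min\{P_t/\mathcal E_0,\ 1-\sum_{k<t}\omega_k\}$, and put $\omega_t=0$ otherwise. Each $\omega_t$ is a function of $o_{<t}$. Their sum is at most $1$, and it equals $1$ on $S$. By convexity,
$$e^{-x\mathcal E/\mathcal E_0}\le e^{-x\sum_t\omega_tN_t^2}\le1-\sum_t\omega_t\big(1-e^{-xN_t^2}\big).$$
Taking expectations yields
$$\mathbb Ee^{-x\mathcal E/\mathcal E_0}\le1-\big(1-(1+2x)^{-1/2}\big)\mathbb P(S).$$
For $\beta\le\frac1{16}$ we have $1-(1+2x)^{-1/2}\ge x-\frac32x^2\ge\beta+2\beta^2$. Together with (4), this proves Step 1.

*Step 2: coupling.* Return to $y=g(s)$, and put $\rho=\sqrt\varepsilon\le\frac12$. Take $(s',y')$ from Definition 3.3, independent of $\xi$, and let $\Omega$ be the event described there. Define
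$$\Delta_t=\mathbf 1_\Omega\mathbf 1_{t<\ell}\big[\mu_t(s-s')+\kappa_t(y-y')\big],\qquad\xi'=\xi+\Delta .$$
Then $|\Delta|\le\varepsilon^{-1/2}\varepsilon+\sqrt J\delta\le2\rho$, and $\Delta_t$ is a function of $(s,s',y',\xi_{<t})$.

Let $\mathbb P'$ have density $\exp(-\langle\Delta,\xi\rangle-|\Delta|^2/2)$ with respect to $\mathbb P$. Under $\mathbb P'$, the vector $(s',y',\xi')$ is standard Gaussian. Pinsker's inequality gives $\mathrm{TV}(\mathbb P,\mathbb P')\le\rho$.

Run (3) on $(s',y',\xi')$, and mark the results with primes. Under $\mathbb P'$, this is the channel of Step 1. On $\Omega$, induction gives $o'_t=o_t$ for $t<\ell$. Hence $\ell'=\ell$, the coefficients $\kappa_t,\lambda_t$ agree for $t\le\ell$, and $|\zeta-\zeta'|\le\varepsilon+|\Delta|\le3\rho$.

*Step 3: comparison.* Let $\kappa,\lambda$ be any vectors determined by $\ell'$ and $o'_{<\ell'}$. Then $|\kappa y'+\lambda|\ge|\kappa||y'-b|$ for a number $b$ determined by the same data. Given these data and $s'$, the variable $y'$ is Gaussian under $\mathbb P'$, with variance at least $1/J$. Therefore
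$$\mathbb P'\big(|\kappa|\delta>\rho|\kappa y'+\lambda|\big)\le\sqrt J\delta/\rho=\rho .$$

Apply this to the vector $(q'_t)_{t\le\min(\ell',m-1)}$ and to the scalar $\mathbf 1_{\ell'=m}\hat\zeta'$. Outside an event of $\mathbb P$-probability $C\rho$, the event $\Omega$ holds and
$$\big|\sqrt{\mathcal E}-\sqrt{\mathcal E'}\big|\le\rho\sqrt{\mathcal E'},\qquad\mathbf 1_{S^c}|\hat\zeta-\hat\zeta'|\le\rho|\hat\zeta'| .$$

The derivatives of $e^{\beta Y}$ with respect to $\zeta$, $\log|\hat\zeta|$ and $\log\mathcal E$ are at most $C(1+|\zeta|)e^{\beta\zeta^2}$ in absolute value. So, outside the same event,
$$e^{\beta Y}\le e^{\beta Y'}+C\rho\, e^{\zeta^2/4}.$$

Finally, $e^{\beta Y}\le\min(e^{\beta Y},\rho^{-1/2})+\rho^{1/2}e^{2\beta\zeta^2}$. In the truncated term, discarding the exceptional event and replacing $\mathbb P$ by $\mathbb P'$ each cost at most $C\rho^{1/2}$. Thus
$$\mathbb Ee^{\beta Y}\le\mathbb E'e^{\beta Y'}+C\rho^{1/2}\le1+C\varepsilon^{1/4}.\qquad\blacksquare$$

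### A.3 Iterative conditioning

Fix $\vartheta$ and the functions $\phi,\psi$, which here need only be measurable. Now let $s=(s_\nu)\in\mathbb R^n$.

List the rows of $G^{(0)},\dots,G^{(T)}$ as $v_1,\dots,v_Q$, and let $V_j=\mathrm{span}(v_1,\dots,v_j)$. For $j>p$, write $v_j=Z^\top r_j$ as in (1). Assume that the $r_j$ are almost surely linearly independent. Let $u_j$ be their Gram–Schmidt basis, and put $U_j=\mathrm{span}(u_i:p<i\le j)$.

**Lemma A.2.** *On an enlarged probability space there are scalars $\mu_j$ and vectors $x_j$, $\xi_j$ and $q_j\in U_j$ such that $s,\xi_1,\dots,\xi_Q$ are independent $\mathcal N(0,I_n)$ vectors and:*

*(i) $x_1,\dots,x_j$ is a basis of $V_j$, $|\sum_ia_ix_i|\ge|a|$ for every $a$, and $Zx_j=\mu_js+q_j+\xi_j$;*

*(ii) $|P_{V_j}w^\star|^2=\sum_{i\le j}\mu_i^2\big/\big(1+\sum_{i\le j}\mu_i^2\big)$, and $s-\sum_{i\le j}\mu_i(q_i+\xi_i)$ is orthogonal to $U_j$;*

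*(iii) with probability at least $1-e^{-\sqrt d}$, we have $\sum_{j\le p}\mu_j^2\le d^{-1/3}$, and for all $j>p$, $|q_j-\sqrt d\,u_j|\le d^{3/10}$ and $|\mu_j|\le\Lambda^{CQ}$.*

*Proof.* Write $Z=sw^{\star\top}+Z_\perp$, where $Z_\perp$ is a standard Gaussian map on $(w^\star)^\perp$, independent of $s$. Condition on $s$ and $G^{(0)}$.

We construct orthonormal vectors $e_j\in(w^\star)^\perp$, with spans $E_j$, and reveal $Z_\perp^\top u_j$ and $Z_\perp e_j$ in turn. After stage $j$, two properties hold. First, $Z_\perp^\top U_j\subseteq E_j$. Second, the block of $Z_\perp$ from $E_j^\perp\cap(w^\star)^\perp$ to $U_j^\perp$ is standard Gaussian given everything revealed.

For $j\le p$, obtain $e_j$ by Gram–Schmidt from the projections of $v_1,\dots,v_p$ onto $(w^\star)^\perp$. Put $\xi_j=Z_\perp e_j$ and $q_j=0$.

For $j>p$, the vector $u_j$ is determined by what has been revealed. The component of $Z_\perp^\top u_j$ orthogonal to $E_{j-1}$ is therefore standard Gaussian in dimension $d-j$. Write it as $\chi_je_j$, with $\chi_j>0$ and $|e_j|=1$.

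The vector $Z_\perp e_j$ is orthogonal to $U_{j-1}$, and its component along $u_j$ is $\chi_j$. Its component in $U_j^\perp$ is a fresh standard Gaussian. Add to that component an independent standard Gaussian in $U_j$, and call the sum $\xi_j$. Then $\xi_j\sim\mathcal N(0,I_n)$ is independent of the past, and
$$Z_\perp e_j=q_j+\xi_j,\qquad q_j=\chi_ju_j-P_{U_j}\xi_j .$$
We have revealed one row and one column of the Gaussian block, so both properties persist.

By construction, projection onto $(w^\star)^\perp$ maps $V_j$ bijectively onto $E_j$. Let $x_j=e_j+\mu_jw^\star$ be the preimage of $e_j$. This gives (i).

Inside $E_j\oplus\mathbb Rw^\star$, the space $V_j$ is the hyperplane with normal $w^\star-\sum_{i\le j}\mu_ie_i$. This gives the first claim of (ii). Since $Z^\top U_j\subseteq V_j$, the image of that normal under $Z$ is orthogonal to $U_j$, which is the second claim.

For (iii), $V_p$ is uniformly distributed, so $\sum_{j\le p}\mu_j^2$ is a ratio of independent chi-square variables with $p$ and $d-p$ degrees of freedom. Each of $|\chi_j-\sqrt d|$ and $|P_{U_j}\xi_j|$ exceeds $\frac12d^{3/10}$ with probability at most $2e^{-cd^{3/5}}$. Finally, (ii) gives
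$$\chi_j\mu_j=\Big\langle u_j,\ s-\sum_{i<j}\mu_i\xi_i\Big\rangle .$$
The bound on $\mu_j$ follows by induction when $|s|$ and all $|\xi_i|$ are at most $\Lambda$, which fails with probability at most $e^{-d}$. ∎

### A.4 Proof of Theorem 3.4

Condition on the functions $\phi,\psi$. By adding unused samples, assume $n\ge d$. Put $a=p(T-1)/\mathcal E_0$. We may assume $a<1$, since otherwise (2) is trivial. In particular $\mathcal E_0\ge1$.

*Step 1: reduction to one value of $\vartheta$.* Let $\tau=\Lambda^{-C_0T}$. Add $\tau\Xi_{t\nu}$ to each $\psi_{t\nu}$, where the $\Xi_{t\nu}$ are independent standard Gaussian vectors. With probability at least $1-e^{-d}$, all entries of $Z,s,G^{(0)},\Xi$ are at most $\Lambda$ in absolute value.

On that event, adding this noise and moving each coordinate of $\vartheta$ by at most $\tau$ changes $G^{(t)}$ by an amount $D_t\le\Lambda^C(\tau+\max_{k<t}D_k)$. For a large absolute constant $C_0$, the output thus moves by at most $\Lambda^{-2}$. If its norm was at least $1/\Lambda$, its squared cosine with $w^\star$ changes by at most $C/\Lambda$.

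A grid of mesh $\tau$ for $\vartheta$ has $\exp(O(d^{3/10}))$ points. It therefore suffices to fix $\vartheta$ and study the perturbed method. Put
$$\mathrm{ov}_m=|P_{V_{p(m+1)}}w^\star|^2 .$$
The output lies in $V_Q$, so it is enough to show that $\mathrm{ov}_T$ obeys (2) outside an event of probability $CTe^{-\sqrt d}$.

Each $r_j$ is now the sum of a vector determined earlier and $\tau$ times a fresh standard Gaussian. So the $r_j$ are almost surely linearly independent. Moreover, with probability at least $1-Qe^{-cd}$, each is at distance at least $\tau$ from $U_{j-1}$. We apply Lemma A.2 conditionally on $\Xi$.

*Step 2: each sample is a channel.* Let $\theta$ collect three families of scalars:

- the $\mu_j$;
- the coefficients of each $q_j$ in the basis $r_{p+1},\dots,r_j$;
- the coefficients of each row of each $W^{(t)}$ in the basis $x_1,\dots,x_{p(t+1)}$.

There are at most $3Q^2$ of them. On the good events above, the third family is bounded by $\Lambda^C$, by Lemma A.2(i). The second is bounded by $(\Lambda^C/\tau)^Q$, because it comes from inverting a triangular matrix with entries at most $\Lambda^C$ and diagonal at least $\tau$. With Lemma A.2(iii), this puts $\theta$ in a box of radius $\Lambda_1=\Lambda^{CQT}$.

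Group the indices $j$ into blocks of size $p$, numbered $t=0,\dots,T$. Let $o_t\in\mathbb R^p$ list the $\nu$-th coordinates of the vectors $Zx_j$ in block $t$.

Given $\theta$, the pre-activations $h_\nu^{(0)},\dots,h_\nu^{(t-1)}$ are linear in $o_{<t}$. Hence the $\nu$-th coordinates of the $r_j$ in blocks up to $t$ are affine in $y_\nu$, with coefficients that are functions of $o_{<t}$. The same then holds for the $q_j$ in block $t$. By Lemma A.2(i), sample $\nu$ follows a recursion of the form (3).

We can run this recursion with any deterministic $\theta$ in the box, using the $\nu$-th coordinates of $s,\xi_1,\dots,\xi_Q$ as input. Let $X_\nu^m(\theta)$ be the resulting variable $X$ at length $m$. Given $\Xi$, these variables are independent over $\nu$. At the true, random value of $\theta$, the recursion reproduces the true quantities.

*Step 3: a uniform upper bound.* Let $\Theta_m$ be the part of the box where $\sum_{j\le pm}\mu_j^2\le1/\varepsilon$. For fixed $\theta\in\Theta_m$, Lemma A.1 and Markov's inequality give
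$$\mathbb P\Big(\beta\sum_\nu X^m_\nu(\theta)>Cn\varepsilon^{1/4}+2\sqrt d\Big)\le e^{-2\sqrt d}.$$

When the Gaussian inputs are bounded by $\Lambda$, every quantity in the recursion is bounded by $\Lambda_1^C$, and each stage has Lipschitz constant at most $\Lambda_1^C$. So $\sum_\nu X_\nu^m$ is $\Lambda_1^{CT}$-Lipschitz in $\theta$. A net of $\Theta_m$ with mesh $\Lambda_1^{-CT}$ has logarithmic cardinality $O(Q^3T^2\log\Lambda)=O(d^{3/10})$. Outside an event of probability $CTe^{-\sqrt d}$, therefore,
$$\sup_{\theta\in\Theta_m}\ \sum_\nu X^m_\nu(\theta)\le\frac C\beta\big(n\varepsilon^{1/4}+\sqrt d\big)\qquad\text{for }1\le m\le T.\tag{5}$$

*Step 4: evaluation at the true $\theta$.* Regard $\zeta$ and $\hat\zeta$ as vectors indexed by $\nu$. Lemma A.2(ii), with $j=p(m+1)$, says that $\zeta-\hat\zeta$ is orthogonal to $U_j$, which contains $\hat\zeta$. Using (iii) and summing over $i\le j$,
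$$\sum_\nu\big[\zeta_\nu^2-(\zeta_\nu-\hat\zeta_\nu)^2\big]=|\hat\zeta|^2\ge\big(\sqrt d-\sqrt Q\,d^{3/10}\big)^2\,\frac{\sum_{i>p}\mu_i^2}{1+\sum_i\mu_i^2}\ge d\,\big(\mathrm{ov}_m-Cd^{-1/6}\big).$$
The total power in blocks $1,\dots,m-1$ satisfies
$$\sum_{p<i\le pm}|q_i|^2\le p(T-1)\,d\,(1+Cd^{-1/5}).$$

If $\mathrm{ov}_{m-1}\le1-\varepsilon$, then $\theta\in\Theta_m$ by (ii). In that case (5) gives
$$\mathrm{ov}_m\le B:=(1+5\beta)a+\frac C\beta\Big(\frac nd\,\varepsilon^{1/4}+d^{-1/6}\Big).$$
Also $\mathrm{ov}_0\le B$, by (iii). If $B\le1-\varepsilon$, induction gives $\mathrm{ov}_T\le B$. Otherwise $\mathrm{ov}_T\le1\le B+\varepsilon$. Both cases imply (2). ∎

### A.5 Proof of Proposition 3.5

Let $A$ be the first $k$ binary digits of $i(s)$, and let $B$ be the first $L-3k$ digits of $\pi(i(s))$. Put $u=2^{-k/2}$. For the bit reversal, $(A,B)$ is exactly uniform.

For a uniformly random $\pi$, the number of indices $i$ giving a prescribed pair $(A,B)$ is hypergeometric, with mean $2^{2k}$ and variance at most $2^{2k}$. The expected total variation distance of $(A,B)$ from uniform is thus at most $2^{-k}$. By Markov's inequality, the distance is at most $u$ for all but a fraction $u$ of the permutations.

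For such $\pi$, we can couple $s$ with $(s',y')\sim\mathcal N(0,I_2)$ so that, with probability at least $1-u$, $A$ and $B$ are the leading digits of $\Phi(s')$ and $\Phi(y')$. On that event,
$$|\Phi(s)-\Phi(s')|\le u^2,\qquad|\Phi(g_\pi(s))-\Phi(y')|\le2^{3k}/M\le u .$$
Except with probability $8u$, both $\Phi(s')$ and $\Phi(y')$ lie in $[2u,1-2u]$. The function $\Phi^{-1}$ is $(2/u)$-Lipschitz on $[u,1-u]$. Hence $|s-s'|\le2u$ and $|g_\pi(s)-y'|\le2u\,16^k/M$, with probability at least $1-9u$. ∎

### A.6 Proof of Theorem 3.2

**Part (a).** Apply Theorem 3.4 and Proposition 3.5 with $\beta=\gamma/20$, with $k$ large in terms of $\alpha$ and $\gamma$, and with $K\ge16^k$ large. This gives the third term of the minimum.

The output also lies in the span of the $n$ inputs and the $p$ rows of $G^{(0)}$. This is a uniformly distributed subspace of dimension at most $n+p$, so $\mathrm{ov}(w)\le\alpha+\gamma$ with high probability.

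**Parts (b) and (c).** The method spends $m$ steps reading the labels of $N=ad$ samples, and then uses them. Assume for now that $a$ is bounded below in terms of $\gamma$, and that
$$a\le\min\Big\{\alpha,\ \frac p{(KM)^{2/m}-1}\Big\}.\tag{6}$$
Restrict $Z,s,y$ to these samples, and put $\Sigma=ZZ^\top/d$.

*Reading the labels.* Let $D_{tj}$ be diagonal matrices of independent random signs. Starting from $\hat y_0=0$, compute
$$w_{tj}=\frac1dZ^\top D_{tj}(y-\hat y_{t-1}),\qquad\hat y_t=\hat y_{t-1}+\frac1{p+a}\sum_{j=1}^pD_{tj}Zw_{tj}.$$
The $\nu$-th entry of $\hat y_t$ is a linear function of the pre-activations of sample $\nu$, so this has the form (1).

The error $e_t=y-\hat y_t$ satisfies $e_t=\big(I-\frac1{p+a}\sum_jD_{tj}\Sigma D_{tj}\big)e_{t-1}$. Averaging over the signs at step $t$ gives
$$\mathbb E\big[|e_t|^2\mid Z,e_{t-1}\big]=\sum_\nu e_{t-1,\nu}^2\,\frac{\big(a+p(1-\Sigma_{\nu\nu})\big)^2+p\sum_{\nu'\ne\nu}\Sigma_{\nu\nu'}^2}{(p+a)^2}.$$

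Let $\mathcal G$ be the event that $|\Sigma_{\nu\nu}-1|\le d^{-1/3}$ and $\sum_{\nu'\ne\nu}\Sigma_{\nu\nu'}^2\le a+d^{-1/3}$ for all $\nu$. It has probability $1-o(1)$, because the last sum is $\Sigma_{\nu\nu}/d$ times a chi-square variable with $N-1$ degrees of freedom. On $\mathcal G$, each fraction above is at most $\frac a{p+a}\big(1+O_\gamma(pd^{-1/3})\big)$.

Since $(\Phi^{-1})^2$ is convex, $\mathbb Ey_\nu^2=\mathbb Ec_{i(s_\nu)}^2\le1$. Using $pm\le d^{1/20}$ and (6), we get
$$\mathbb E\big[|e_m|^2\mathbf 1_{\mathcal G}\big]\le2N(1+p/a)^{-m}\le\frac{2N}{(KM)^2}.\tag{7}$$

*Decoding.* The levels $c_i$ are at least $\sqrt{2\pi}/M$ apart. Within distance $1/M$ of $c_{\pi(i)}$, let $F$ equal $c_i$ clipped to $[-\log K,\log K]$. Interpolate linearly between these intervals, and extend by constants. Then $F$ is $(4M\log K)$-Lipschitz.

By (7), the expected fraction of samples with $|e_{m,\nu}|>1/M$, on $\mathcal G$, is at most $2/K^2$. Also $c_{i(s_\nu)}\to s_\nu$ in $L^2$ as $M\to\infty$, by pointwise convergence and the second-moment bound above. So for any $\gamma'>0$ and large enough $K$, the vector $\tilde s=F(\hat y_m)$ satisfies
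$$|\tilde s-s|\le\gamma'\sqrt d\quad\text{with probability at least }1-\gamma/2.\tag{8}$$

*One more step.* Take $m=T-1$ and $a$ as in (c), rounded down so that $N$ is an integer. The claim is trivial if $a<\gamma/2$. Output $w=Z^\top\tilde s/d$.

If $\tilde s=s$, then $\langle w,w^\star\rangle=a+o(1)$ and $|w|^2=a^2+a+o(1)$ in probability. Replacing $s$ by $\tilde s$ moves $w$ by $O_\alpha(\gamma')$. Taking $\gamma'$ small proves (c).

*Several more steps.* Let $a$ be the minimum in (b), with $1$ replaced by $1-\gamma/2$, again rounded down. We may assume $a\ge\gamma/4$. With high probability, the eigenvalues of $\Sigma$ lie in $[c_\gamma,5]$ for some $c_\gamma>0$. Starting from $w=0$, perform $k$ steps
$$w\leftarrow w+\frac1{5d}Z^\top(\tilde s-Zw).$$

Let $P$ be the projection onto the row space of $Z$. If $\tilde s=s$, the result is within $(1-c_\gamma/5)^k$ of $Pw^\star$, and $\mathrm{ov}(Pw^\star)=|Pw^\star|^2=a+o(1)$. Replacing $s$ by $\tilde s$ moves the result by at most $k\gamma'$. Choose $k$ in terms of $\gamma$, then $\gamma'$, then $K\ge k$, and take $m=T-k$. Then (6) holds, which proves (b).

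In both methods, clipping the entries of $\hat y_t$ and $Zw$ at $\pm d$ has no effect with high probability. After this clipping, the bounds in Definition 2.1 hold because $M\le\sqrt\Lambda$. ∎

**Remark A.3 (ordinary gradient descent).** Let $\alpha\le\frac12$, and train one neuron $\sigma(\langle w,z\rangle+b)$ on the squared loss. Choose $\sigma$ so that, for $|x|\le d$,
$$\sigma(x)=x,\qquad\sigma(3d+x)=-d^2+d^{-2}\int_0^xF .$$
Start from $w=0$, with $b=0$ and step size $1/(5d)$. With high probability the pre-activations stay below $2|y|\le d$, and the residual contracts by a constant factor at each step. After $O(\log M)$ steps we have $|y-Zw|\le|y|/(KM)$, so (8) holds for $\tilde s=F(Zw)$.

Now set $b=3d$ and take one step whose weight decay erases $w$. The result is a multiple of $\sum_\nu(1+o(1))\tilde s_\nu z_\nu$. As in part (c), its overlap is at least $\alpha/(1+\alpha)-\gamma$ with probability at least $1-\gamma$.
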